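\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}

\title{The Symmetric Equilibrium of the\\ Reverse War of Attrition: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sta\'nczak and Struski show that their two-player reverse war of attrition in committed stopping dates has a unique symmetric equilibrium, with a density on an interval ending at the horizon. They assume that rents and the late-mover penalty are continuous and positive, that a rival's move does not lower the rent, and that a mass condition holds. This note proves the full theorem under the same assumptions from two identities. The first says that a strategy is a symmetric equilibrium exactly when the cumulative expected penalty equals the excess of cumulative expected rent over a constant. It replaces the separate treatment of atoms, gaps, the upper endpoint, absolute continuity, and verification. The second writes the shooting map as the tail integral of one positive function. It replaces the comparison argument and the Gronwall estimates.
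\end{abstract}

\section{Introduction}\label{sec:intro}

Why should two players who profit from waiting, but are penalized for moving last, have only one symmetric way to randomize? In the reverse war of attrition (RWoA) of \citet{ss2026}, each player commits to a stopping date and collects a rent until then. A player whose rival stops earlier collects a weakly higher rent from that point on, but pays a lump-sum penalty. Their Theorem~1 states that, with continuous positive primitives and a mass condition, exactly one symmetric equilibrium exists. Its density solves a Volterra equation on an interval $[t_0,T]$, where $T$ is the horizon and $t_0$ makes the total mass equal to one.

The original proof narrows down an unknown equilibrium in stages. It excludes atoms, excludes gaps, locates the top of the support, and derives absolute continuity. It then compares Volterra solutions started at different dates, using a comparison argument and Gronwall estimates to show that their mass is strictly decreasing and continuous in the starting date. Finally, it verifies the candidate by differentiating the payoff.

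The proof given here computes instead. Against an arbitrary mixed strategy, let $R(t)$ and $P(t)$ be the expected rent and the expected penalty accumulated through date $t$. In a symmetric equilibrium with payoff $v$, the penalty must absorb all rent above $v$, and it can grow only at dates that pay exactly $v$. These two facts force
\[
P=(R-v)^+ .
\]
The identity gives the support and the equation for the density together, and it is also sufficient for equilibrium. Next, one change in the order of integration shows that the Volterra solution started at $\tau$ has mass
\[
M(\tau)=\int_\tau^T a(t)\,w(t)\,dt ,
\]
where $a$ and $w$ are positive, continuous, and independent of $\tau$. Monotonicity and continuity of $M$ are then evident.

The model, the theorem, the Volterra equation, and the map $M$ are due to \citet{ss2026}. The two tools, Skorokhod's reflection argument and the adjoint of an integral equation, are classical. What this note adds is the observation that they reduce the theorem to two short lemmas. Both are proved in full, and no result of the original paper is assumed.

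Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:game} sets out the game. Section~\ref{sec:identity} proves the first identity. Section~\ref{sec:eq} proves the second and deduces the theorem. Section~\ref{sec:concl} compares the two proofs, and the appendix recalls why the Volterra equations are solvable.

\section{Related Work}\label{sec:related}

\subsection{Timing Games and Integral Equations}

The closest work is \citet{ss2026}, which contains the only earlier proof of the theorem that I know. The reduction of timing games to integral equations goes back to \citet{shiffman1953} and \citet{karlin1953} in the zero-sum case. \citet{sudziute1970,sudziute2000} studies the form, existence, and uniqueness of equilibria in nonzero-sum timing games with monotone kernels. \citet{betto2024} solve two-player all-pay auctions with spillovers through Volterra equations, after first establishing the shape of the support by the customary arguments. Their equation starts at the known score zero. In the RWoA the starting date is unknown, so the dependence of the solution on that date has to be understood.

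\subsection{Reflection and Adjoint Equations}

Lemma~\ref{lem:identity} adapts the reflection lemma of \citet{skorokhod1961}; see also \citet[Lemma~3.6.14]{karatzas1991}. That lemma identifies the nondecreasing term that keeps a path nonnegative while growing only when the sum is zero. Here the path is $v-R$ and the added term is $P$. Since $R$ is monotone, a direct proof takes a few lines, even though $P$ is not known in advance to be continuous. The treatment of ties is the familiar undercutting idea, also behind Proposition~2 of \citet{ss2026}, expressed as a left limit. In a related spirit, \citet{steg2015} describes mixed stopping in stochastic wars of attrition as compensation for expected losses, measured through the Snell envelope.

Lemma~\ref{lem:mass} uses the standard device of evaluating a linear functional of a solution by pairing the forcing term with a solution of the adjoint equation. The series in the appendix is textbook Volterra theory \citep[Chapter~1]{brunner2017}.

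\section{The Committed-Date Game}\label{sec:game}

\subsection{Players and Pairwise Payoffs}

Fix a horizon $0<T<\infty$ and a discount rate $r\ge0$. Two players independently choose dates in $(0,T]$. A player who is still waiting at date $u$ earns the flow $g_0(u)$ if the rival is waiting too, and $g_1(u;s)$ if the rival stopped at $s\le u$. The later player pays $\Lambda(s)$ at the earlier player's date $s$. At a tie, each pays with probability one-half. The payoff from $t$ against $s$ is therefore
\begin{equation}\label{eq:pair}
\begin{split}
\Pi(t,s)={}&\int_0^t e^{-ru}\Bigl[g_0(u)+\one_{\{s\le u\}}\bigl(g_1(u;s)-g_0(u)\bigr)\Bigr]du\\
&-\tfrac12\bigl(\one_{\{s<t\}}+\one_{\{s\le t\}}\bigr)\,e^{-rs}\Lambda(s).
\end{split}
\end{equation}
\citet{ss2026} motivate these primitives by a depleting productive buffer, but their theorem concerns only the reduced form \eqref{eq:pair}. Their first assumption is in force throughout.

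\begin{assumption}[Regularity]\label{as:reg}
The functions $g_0$ and $\Lambda$ are continuous and strictly positive on $[0,T]$. On the triangle $0\le s\le t\le T$, the function $g_1$ is continuous and $g_1(t;s)\ge g_0(t)$.
\end{assumption}

Define the continuous functions
\[
\lambda(t)=e^{-rt}\Lambda(t)>0,\qquad
a(t)=\frac{g_0(t)}{\Lambda(t)}>0,\qquad
K(t,s)=\frac{g_1(t;s)-g_0(t)}{\Lambda(t)}\ge0 .
\]

\subsection{Expected Rent and Expected Penalty}

Let the rival use any distribution $F$ on $(0,T]$, possibly with atoms or a singular part. For $t\in[0,T]$, put
\begin{equation}\label{eq:h}
h(t)=a(t)+\int_{(0,t]}K(t,s)\,dF(s),
\end{equation}
and define the cumulative expected rent and penalty by
\[
R(t)=\int_0^t\lambda(u)h(u)\,du,\qquad P(t)=\int_{(0,t]}\lambda(s)\,dF(s).
\]
The function $h$ is bounded, Borel, and positive, so $R$ is continuous and strictly increasing, with $R(0)=0$. The function $P$ is nondecreasing and right-continuous, with $P(0)=0<P(T)$. Integrating \eqref{eq:pair} against $F$ gives the expected payoff from date $t\in(0,T]$:
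\begin{equation}\label{eq:U}
U(t)=R(t)-\tfrac12\bigl[P(t-)+P(t)\bigr].
\end{equation}
Payoffs are linear in a player's own mixed strategy. Hence $F$ is a symmetric Nash equilibrium if and only if, for some number $v$,
\begin{equation}\label{eq:nash}
U\le v\ \text{ on }(0,T]\qquad\text{and}\qquad U=v\ \text{ $F$-almost everywhere.}
\end{equation}

\section{The Rent--Penalty Identity}\label{sec:identity}

Write $x^+=\max\{x,0\}$.

\begin{lemma}[Rent--penalty identity]\label{lem:identity}
Under Assumption~\ref{as:reg}, a distribution $F$ on $(0,T]$ is a symmetric equilibrium if and only if, for some $\tau\in[0,T)$,
\begin{equation}\label{eq:identity}
P=\bigl(R-R(\tau)\bigr)^+,\qquad\text{or equivalently}\qquad dF(t)=\one_{[\tau,T]}(t)\,h(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The first form says that the measures $\lambda\,dF$ and $\one_{[\tau,T]}\lambda h\,dt$ have the same distribution function. Since $\lambda>0$, it is equivalent to the second.

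If \eqref{eq:identity} holds, then $P$ is continuous and $U=R-P=\min\{R,R(\tau)\}$. As $F$ is carried by $[\tau,T]$, this gives \eqref{eq:nash} with $v=R(\tau)$.

Conversely, assume \eqref{eq:nash}. By \eqref{eq:U}, $P\ge R-U\ge R-v$ on $(0,T]$. Taking left limits, and using the continuity of $R$,
\begin{equation}\label{eq:lower}
P(s)\ \ge\ P(s-)\ \ge\ R(s)-v\qquad\text{for all }s\in(0,T].
\end{equation}
When $U(s)=v$, the last of these three numbers is the average of the first two, so all three are equal. Thus $P(s)=R(s)-v$ for $dP$-almost every $s$.

Fix $t\in(0,T]$ and let $c=(R(t)-v)^+$. The set $I=\{s\in[0,T]:P(s)\le c\}$ is an interval starting at $0$, so its $dP$-mass is $\sup_I P\le c$. Because $R$ is increasing, $I$ contains $dP$-almost every $s\le t$. Hence $P(t)\le c$. Together with \eqref{eq:lower} and $P\ge0$, this proves $P=(R-v)^+$ on $(0,T]$. Finally, $P(0+)=0<P(T)$ gives $0\le v<R(T)$, so $v=R(\tau)$ for some $\tau\in[0,T)$.
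\end{proof}

\section{The Symmetric Equilibrium}\label{sec:eq}

\subsection{The Volterra Equation and Its Adjoint}

For $\tau\in[0,T]$, consider the equations
\begin{align}
f_\tau(t)&=a(t)+\int_\tau^t K(t,s)f_\tau(s)\,ds, & t&\in[\tau,T],\label{eq:f}\\
w(s)&=1+\int_s^T K(t,s)\,w(t)\,dt, & s&\in[0,T].\label{eq:w}
\end{align}
Each has exactly one bounded Borel solution. These solutions are continuous, with $f_\tau\ge a$ and $w\ge1$ (Appendix~\ref{app}). The adjoint equation \eqref{eq:w} does not involve $\tau$. One can read $w(s)$ as the total mass generated by a unit placed at $s$: the unit itself, plus the later mass needed to offset the extra rent it creates.

The shooting map of \citet{ss2026} is
\[
M(\tau)=\int_\tau^T f_\tau(t)\,dt,
\]
and their second assumption is the following.

\begin{assumption}[Mass condition]\label{as:mass}
$M(0)>1$.
\end{assumption}

\subsection{Existence and Uniqueness}

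\begin{lemma}[Mass formula]\label{lem:mass}
Under Assumption~\ref{as:reg}, $M(\tau)=\int_\tau^T a(t)w(t)\,dt$ for every $\tau\in[0,T]$.
\end{lemma}

\begin{proof}
Use \eqref{eq:f}, change the order of integration, and use \eqref{eq:w}:
\begin{align*}
\int_\tau^T a(t)w(t)\,dt
&=\int_\tau^T w(t)\Bigl[f_\tau(t)-\int_\tau^t K(t,s)f_\tau(s)\,ds\Bigr]dt\\
&=\int_\tau^T f_\tau(s)\Bigl[w(s)-\int_s^T K(t,s)w(t)\,dt\Bigr]ds
=\int_\tau^T f_\tau(s)\,ds.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Unique symmetric equilibrium; Sta\'nczak and Struski]\label{thm}
Let Assumptions~\ref{as:reg} and~\ref{as:mass} hold. The equation $M(t_0)=1$ has exactly one solution, and $0<t_0<T$. The distribution $F^\star$ with density $f_{t_0}$ on $[t_0,T]$ and no mass elsewhere is a symmetric Nash equilibrium of the committed-date game. It is absolutely continuous, hence atomless, and its support is the interval $[t_0,T]$. No other distribution on $(0,T]$ is a symmetric equilibrium.
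\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mass}, $M'=-aw<0$ on $[0,T]$. Since $M(0)>1$ and $M(T)=0$, the root $t_0$ exists, is unique, and is interior. As $f_{t_0}\ge a>0$, $F^\star$ is an absolutely continuous probability distribution with support $[t_0,T]$.

For $F=F^\star$, comparing \eqref{eq:h} with \eqref{eq:f} gives $h=f_{t_0}$ on $[t_0,T]$. So \eqref{eq:identity} holds with $\tau=t_0$, and $F^\star$ is a symmetric equilibrium by Lemma~\ref{lem:identity}.

If $F$ is any symmetric equilibrium, Lemma~\ref{lem:identity} gives $dF=\one_{[\tau,T]}h\,dt$ for some $\tau$. Substituting this into \eqref{eq:h} shows that $h$ is a bounded Borel solution of \eqref{eq:f}, so $h=f_\tau$ on $[\tau,T]$. Since $F$ has mass one, $M(\tau)=1$. Therefore $\tau=t_0$ and $F=F^\star$.
\end{proof}

Assumption~\ref{as:mass} served only to place the root in $(0,T)$. Under Assumption~\ref{as:reg} alone, the same proof gives a unique symmetric equilibrium, with $t_0=0$, if $M(0)=1$, and none if $M(0)<1$. Like the original statement, Theorem~\ref{thm} does not address asymmetric equilibria.

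\subsection{The Separable Benchmark as a Check}

If $g_1(t;s)$ does not depend on $s$, then $K(t,s)=k(t)$ and $w(s)=\exp\int_s^T k(t)\,dt$. In the Bertrand application of \citet[Section~6.1]{ss2026}, $k=\delta a$ for a constant $\delta\in[0,1]$. For $\delta>0$, Lemma~\ref{lem:mass} gives
\[
M(\tau)=\frac1\delta\Bigl[\exp\Bigl(\delta\int_\tau^T a(t)\,dt\Bigr)-1\Bigr].
\]
Thus $M(t_0)=1$ becomes $\int_{t_0}^T a(t)\,dt=\log(1+\delta)/\delta$. For $\delta=0$ it becomes $\int_{t_0}^T a(t)\,dt=1$. Both agree with the condition that they obtain from a differential equation.

\section{Conclusions}\label{sec:concl}

Under the original assumptions, the equilibrium theorem for the RWoA follows from two identities. Lemma~\ref{lem:identity} does the work of Proposition~2, Lemma~1, the absolute-continuity argument of Section~5.1, and Appendix~A.3 in \citet{ss2026}. It never examines the support or differentiates the payoff. Lemma~\ref{lem:mass} does the work of their Lemma~2 and Appendix~A.2 in a single display, without comparing solutions started at different dates. It also locates $t_0$ without shooting, since a single solution of \eqref{eq:w} determines $M$ everywhere. Both proofs use the solvability of a linear Volterra equation, which is needed even to state the theorem.

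\appendix
\section{Solving the Volterra Equations}\label{app}

On the bounded Borel functions on $[\tau,T]$ with the supremum norm, let $(Vx)(t)=\int_\tau^tK(t,s)x(s)\,ds$. By induction,
\[
|(V^nx)(t)|\le\|x\|_\infty\,\frac{\|K\|_\infty^n\,(t-\tau)^n}{n!}.
\]
So $\sum_{n\ge0}V^n$ converges in operator norm and is a two-sided inverse of $\mathrm{Id}-V$. The only bounded Borel solution of \eqref{eq:f} is therefore $f_\tau=\sum_{n\ge0}V^na$. The series converges uniformly and its terms are continuous and nonnegative, so $f_\tau$ is continuous and $f_\tau\ge a$. The same argument applies to \eqref{eq:w}, with the operator $x\mapsto\int_s^TK(t,s)x(t)\,dt$ on $[0,T]$, with $T-s$ in place of $t-\tau$, and with $1$ in place of $a$.

\end{document}
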